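\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\ro}{\rho_{\mathrm{obs}}}
\newcommand{\rd}{\rho_{\mathrm{data}}}
\newcommand{\ra}{\rho_{\mathrm{aug}}}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\mcov}{m_{\mathrm{eff}}^{\mathrm{cov}}}
\newcommand{\gl}{\underline g}

\title{A Summed-Coupling Proof of Coverage\\ for Filtered Conformal Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

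\begin{document}
\maketitle

\begin{abstract}
A conformal ellipsoid calibrated along one trajectory of a recurrent
filter needs a coverage guarantee that allows for dependent,
non-stationary scores. Limmer (2026) proves one: the calibrated radius
concentrates, in a Chebyshev and a Bernstein form, and the marginal
coverage gap is correspondingly small. We give a shorter proof, starting
from the assumptions on the filter and the data. The idea is to
\emph{add the filter recursion over time instead of solving it}. This
gives a single inequality that bounds the calibration bias when read at
time zero and the covariances when read at later times. It replaces the
convolution of decay rates, the lag-by-lag covariance envelope and the
separate smoothing argument for the bias. A classical two-threshold
comparison finishes the proof. The constants are explicit, and neither a
warm-up period nor an upper bound on the score density is needed.
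\end{abstract}

\section{Introduction}

A forecaster for a sensor network reports a region that should contain
the next observation $Y_t\in\mathbb R^N$ with probability $1-\alpha$. In
the construction of Limmer~\cite{limmer} the region is an ellipsoid. Its
centre and shape come from a trained recurrent filter, and its radius is
an order statistic of past Mahalanobis residuals. The main guarantee,
Theorem~7 of~\cite{limmer}, bounds the error of this radius and the
resulting gap in coverage.

A proof has two effects to control. The filter starts away from
equilibrium, which biases the empirical CDF of the scores. It also
carries memory, which inflates the variance of that CDF. The original
proof treats the two separately and finds a decay rate for each at every
lag. But the empirical CDF is an average over time, so only the
\emph{totals} over lags matter. The totals are easier to bound than their
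terms: a recursion $x_t\le\rho x_{t-1}+Le_{t-1}$ between non-negative
numbers gives $(1-\rho)\sum_t x_t\le x_0+L\sum_t e_t$ by addition.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{One estimate for bias and dependence.} The summed recursion
bounds the total influence of the past on all future threshold events
(Lemma~\ref{lem:sum}).
\item \emph{The full coverage theorem.} Both parts and both forms follow
(Theorem~\ref{thm:main}). The proof uses no result of~\cite{limmer}, and
its only outside tool is Chebyshev's inequality.
\item \emph{A by-product for bounded data.} When the data metric is
bounded, the same sum yields the exponential concentration
that~\cite{limmer} assumes separately (Proposition~\ref{prop:bdd}). The
main proof does not use this.
\end{enumerate}

\section{Related work}

\paragraph{Conformal prediction under dependence.}
Oliveira et al.~\cite{oliveira} derive coverage from concentration and
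decoupling conditions, which they verify under $\beta$-mixing. Barber and
Pananjady~\cite{barber} find the sharp coverage loss for stationary
$\beta$-mixing data. Zhai, Cheng and Wu~\cite{zhai} avoid mixing, and
treat stationary scores whose threshold indicators have summable
functional dependence. To apply any of these results to a cold-started
filter, one must first verify its dependence condition, which is the task
shortened here. The only earlier proof of the present theorem that we
know is the one in~\cite{limmer}.

\paragraph{Summed couplings.}
Summing a contractive recursion is the usual way to bound an incremental
gain in control theory~\cite{zames}. For Markov chains, our
inequality~\eqref{eq:gain} is condition~(3.4) of Djellout, Guillin and
Wu~\cite{dgw}, who use it for concentration and who sum a recursion in
the same way to prove their Theorem~2.5. Joulin and Ollivier~\cite{jo}
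bound the bias of an ergodic average through the function $V$ below,
assuming one-step Wasserstein contraction. Measuring dependence by a
series of conditional expectations goes back to Gordin~\cite{gordin}. Our
contribution is to observe that these devices replace the whole
dependence analysis behind the coverage theorem.

\paragraph{Sample quantiles.}
Locating a sample quantile by evaluating the empirical CDF at two points
is textbook material~\cite[\S2.3]{serfling}. This step and the passage
from the quantile to coverage are also in~\cite{limmer}, and we claim no
novelty for them. A density-free coverage bound for stationary scores
appears in~\cite[Theorem~1(i)]{zhai}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Sequence model.}
The filter is fixed. Its state evolves by $Q_t=T(Y_{t-1},Q_{t-1})$ in a
space with metric $d_Q$; in~\cite{limmer} this space is the observable
quotient. Any covariates are included in the input, whose metric is
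$d_Y$. The state $Q_t$ determines a mean $\hat\mu_t$ and a covariance
$\hat\Sigma_t$, so the score
\[
S_t=\|\hat\Sigma_t^{-1/2}(Y_t-\hat\mu_t)\|_2
\]
is a function of $Z_t=(Q_t,Y_t)$. We put $d=d_Q+d_Y$ and
$\F_i=\sigma(Z_0,\dots,Z_i)$. All maps, including the metrics, are
measurable.

\paragraph{Stationary score law.}
Let $G_\star$ be the stationary CDF of the score, $p=1-\alpha\in(0,1)$
and $G_\star(s_\star)=p$. On
$I=[s_\star-\varepsilon_0,s_\star+\varepsilon_0]$, $G_\star$ has a density
bounded below by $\gl>0$. The test-time discrepancy is
$b_t=\sup_{u\in I}|\Prob\{S_t\le u\}-G_\star(u)|$.

\section{Filtered conformal prediction}
\label{sec:method}

Calibration uses the $m$ times $J=\{t_0,\dots,n\}$, where $t_0\ge1$. Put
$X_j(u)=\mathbf 1\{S_j\le u\}$ and
$\hat F_m(u)=m^{-1}\sum_{j\in J}X_j(u)$. The radius $\hat s_m$ is the
$\lceil(m+1)p\rceil$-th smallest calibration score, or $+\infty$ if this
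rank exceeds $m$. Since $m\hat F_m(u)$ is an integer,
\begin{equation}\label{eq:rank}
\hat s_m\le u\iff m\hat F_m(u)\ge mp+p .
\end{equation}
The prediction set is
$\hat C_t=\{y:\|\hat\Sigma_t^{-1/2}(y-\hat\mu_t)\|_2\le\hat s_m\}$, so it
contains $Y_t$ exactly when $S_t\le\hat s_m$. The calibration block
enters the analysis through its bias and its covariance total,
\[
\beta=\sup_{u\in I}|\E\hat F_m(u)-G_\star(u)|,
\qquad
\Gamma=\sup_{u\in I}\,\max_{i\in J}\sum_{j\in J,\,j>i}|\Cov(X_i(u),X_j(u))| .
\]

\section{Theory}

\paragraph{Theory map.}
Lemma~\ref{lem:sum} bounds $m\beta$ and $\Gamma$ by one constant.
Theorem~\ref{thm:main} turns $\beta$ and $\Gamma$ into quantile and
coverage bounds. Table~\ref{tab:compare} compares this route with the
original, and App.~\ref{app:main} contains the complete proof.

\begin{table}[ht]
\caption{\textbf{Proof summary.} Appendix numbers refer to~\cite{limmer}.}
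\label{tab:compare}
\centering\small
\begin{tabular}{p{2.2cm}p{7cm}p{4.6cm}}
\toprule
Stage & Original proof & This proof\\
\midrule
Coupling & Unroll the recursion, convolve two geometric sequences, treat
equal and unequal rates, introduce $\ra$ (A.5) & Add the recursion over
time\\
\addlinespace
Covariances & Derive an envelope at each lag, then sum it (A.5, A.6) &
Read \eqref{eq:sum} at $i\in J$\\
\addlinespace
Bias & CDF forgetting through score stability, a smoothing bandwidth and
a buffered interval (A.6, B.8) & Read \eqref{eq:sum} at $i=0$\\
\addlinespace
Quantile and coverage & Two thresholds, using both density bounds (A.6) &
Two thresholds, using the lower bound only\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From the filter recursion to summed forgetting}

\begin{assumption}[Filter and data]\label{ass:dyn}
$(Z_t)$ is a Markov chain with kernel $P$ and invariant law $\pi$, under
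which the score has CDF $G_\star$.

\emph{(D1) Input sensitivity.}
$d_Q(T(y,q),T(y',q'))\le\ro\,d_Q(q,q')+\Lin\,d_Y(y,y')$, with
$0\le\ro<1$.

\emph{(D2) Data coupling.} Copies started at any two states can be
coupled so that $\E\,d_Y(Y_t,Y_t')\le C_Y\rd^{\,t}\,d_Y(Y_0,Y_0')$ for all
$t\ge0$, with $C_Y\ge1$ and $0\le\rd<1$.

\emph{(D3) Score-law regularity.} For each $u\in I$, the function
$a_u(z)=\Prob\{S_1\le u\mid Z_0=z\}$ is $L_a$-Lipschitz.

\emph{(D4) First moments.} With $V(z)=\int d(z,z')\,\pi(dz')$, both
$D_0=\E V(Z_0)$ and $D_\pi=\pi V$ are finite.
\end{assumption}

These are the hypotheses used in~\cite{limmer}. Conditions (D1) and (D2)
are its Assumption~4. The Markov state and (D3), with one constant $L_a$
for thresholds near $s_\star$, are the setting of its App.~A.5. Condition
(D4) is its condition (C3), read on the augmented state. Define
\[
K=\frac{(1+\Lin)\,C_Y}{(1-\ro)(1-\rd)},
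\qquad
B=KL_a\,(D_\pi+KD_0).
\]

\begin{lemma}[Summed forgetting]\label{lem:sum}
Under Assumption~\ref{ass:dyn}, for all $i\ge0$ and $u\in I$,
\begin{equation}\label{eq:sum}
\sum_{j>i}\E\bigl|\Prob\{S_j\le u\mid\F_i\}-G_\star(u)\bigr|\le B .
\end{equation}
In particular, $\beta\le B/m$ and $\Gamma\le B$.
\end{lemma}

\subsection{Quantile concentration and marginal validity}

The Bernstein form has one further hypothesis, Assumption~6
of~\cite{limmer}.

\begin{assumption}[Exponential concentration]\label{ass:bern}
For all $u\in I$ and $\varepsilon\ge0$,
$\Prob\{|\hat F_m(u)-\E\hat F_m(u)|>\varepsilon\}\le2\exp(-c\,\meff\,\varepsilon^2)$.
\end{assumption}

The original requires this only for $\varepsilon\le\varepsilon_{\max}$.
The deviation never exceeds $1$, so that version implies ours once $c$ is
replaced by $c\min\{1,\varepsilon_{\max}\}^2$. Any $\meff>0$ is allowed,
including the choice $\meff\asymp m(1-\ra)/(1+\ra)$ made there.

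\begin{theorem}[Explicit form of {\cite[Theorem~7]{limmer}}]\label{thm:main}
Fix $\delta\in(0,1)$, and let $\sigma$ be
\[
\sigma^{\mathrm{Cheb}}=\sqrt{\frac{2(1+2\Gamma)}{\delta m}}
\qquad\text{or, under Assumption~\ref{ass:bern},}\qquad
\sigma^{\mathrm{Bern}}=\sqrt{\frac{\log(4/\delta)}{c\,\meff}} .
\]
Put $r_m(\delta)=(\beta+\sigma+1/m)/\gl$, and suppose that
$r_m(\delta)\le\varepsilon_0$.

\emph{Part I (quantile estimation).}
$\Prob\{|\hat s_m-s_\star|\le r_m(\delta)\}\ge1-\delta$.

\emph{Part II (marginal coverage).} At every test time $t$,
\[
\bigl|\Prob\{Y_t\in\hat C_t\}-(1-\alpha)\bigr|\le b_t+\gl\,r_m(\delta)+\delta .
\]
Under Assumption~\ref{ass:dyn}, moreover, $\Gamma\le B$ and
$r_m(\delta)\le(\sigma+(1+B)/m)/\gl$ for every $t_0\ge1$.
\end{theorem}

\paragraph{Recovering the original statement.}
The radii in~\cite{limmer} are
\begin{equation}\label{eq:orig}
\begin{aligned}
r_m^{\mathrm{Cheb}}(\delta)&\lesssim\ra^{\,t_0}+(\delta\,\mcov)^{-1/2}+m^{-1},\\
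r_m^{\mathrm{Bern}}(\delta)&\lesssim\ra^{\,t_0}
+\sqrt{\log(1/\delta)/\meff}+\log(1/\delta)/\meff+m^{-1}.
\end{aligned}
\end{equation}
Here $\ra<1$ is a coupling rate,
$\mcov\asymp m/(1+2\sum_{k\ge1}\Gamma_k)$, and $\Gamma_k$ bounds the
lag-$k$ covariances of the indicators. Every such envelope satisfies
$\Gamma\le\sum_k\Gamma_k$, so
$\sigma^{\mathrm{Cheb}}\lesssim(\delta\mcov)^{-1/2}$. The bias $B/m$ is
absorbed by the term $m^{-1}$. Theorem~\ref{thm:main} therefore
gives~\eqref{eq:orig} without the terms $\ra^{\,t_0}$ and
$\log(1/\delta)/\meff$. (In both proofs, writing $\log(1/\delta)$ for
$\log(4/\delta)$ presumes that $\delta$ stays away from $1$; for
$\delta\le1/2$ it costs a factor of at most $3$.) The original Part~II has
an upper density bound $\bar g\ge\gl$ in place of $\gl$, so it follows as
well.

One may instead read the original theorem as assuming a covariance
envelope and the bound $b_j\le C_{\mathrm{cdf}}\ra^{\,j}$ outright. This
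reading is also covered. Parts~I and~II do not use
Assumption~\ref{ass:dyn}, and averaging over $J$ gives
$\beta\le C_{\mathrm{cdf}}\ra^{\,t_0}$.

\paragraph{The range condition.}
The condition $r_m(\delta)\le\varepsilon_0$ is imposed in the original
proof~\cite[App.~A.6]{limmer}, and some such restriction is necessary.
Take a one-state filter, $d_Y(y,y')=\min\{1,|y-y'|\}$, and i.i.d.\ real
data with scores $S_t=|Y_t|$ satisfying $\Prob\{S_t>u\}=1/\log(e+u)$. Both
assumptions hold, the second by Hoeffding's inequality. Yet
$\Prob\{\hat s_m>u\}\ge(\log(e+u))^{-m}$, so a valid radius is at least
$\exp(\delta^{-1/m})-e-s_\star$. For fixed $m$ and $\delta\to0$, this
outgrows both bounds in~\eqref{eq:orig}.

\subsection{Exponential concentration for bounded data}

\begin{proposition}[Bounded state space]\label{prop:bdd}
If Assumption~\ref{ass:dyn} holds and $d\le\Delta$ everywhere, then
Assumption~\ref{ass:bern} holds with $c\,\meff=2m/(1+KL_a\Delta)^2$.
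\end{proposition}

The quotient metric of~\cite[App.~A.2]{limmer} is bounded by
construction, so in that setting it is enough that $d_Y$ be bounded. The
proof is in App.~\ref{app:bdd}.

\section{Discussion and limitations}

\paragraph{Main takeaway and scope.}
Calibration depends on the total effect of a perturbation of the filter,
and this total can be read directly from the recursion. As
in~\cite{limmer}, the guarantee is marginal and the filter is frozen. We
take the contraction in (D1) as given, as the original theorem does; it
makes no difference whether it comes from likelihood training or from the
architecture.

\paragraph{Constants.}
The constant $B$ depends only on the quantities in
Assumption~\ref{ass:dyn}, and we have not optimised it. Any sharper
information about $\beta$ or $\Gamma$ can be inserted into
Theorem~\ref{thm:main}. Proposition~\ref{prop:bdd} gives an exponent
linear in $m$, but it need not reproduce the factor $(1-\ra)/(1+\ra)$
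uniformly as the rates approach $1$.

\appendix

\section{Proofs of the main results}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:sum}}

\emph{Step 1 (add the recursion).} Start two copies at $z$ and $z'$,
coupled as in (D2), and write $x_t=d_Q(Q_t,Q_t')$ and
$e_t=d_Y(Y_t,Y_t')$. By (D1), $x_t\le\ro x_{t-1}+\Lin e_{t-1}$. Adding
over $1\le t\le\ell$ and rearranging gives
\[
(1-\ro)\sum_{t=0}^{\ell}(x_t+e_t)\le x_0+(1+\Lin)\sum_{t=0}^{\ell}e_t .
\]
By (D2), the last sum has expectation at most $C_Ye_0/(1-\rd)$. Letting
$\ell\to\infty$,
\begin{equation}\label{eq:gain}
\sum_{t\ge0}\E\,d(Z_t,Z_t')\le K\,d(z,z').
\end{equation}

\emph{Step 2 (compare with equilibrium).} Let $f\ge0$ be $L$-Lipschitz
with $\pi f<\infty$. The coupling gives
$|P^kf(z)-P^kf(z')|\le L\,\E\,d(Z_k,Z_k')$. Sum over $k$,
apply~\eqref{eq:gain}, and average over $z'\sim\pi$ using $\pi P^k=\pi$:
\[
\sum_{k\ge0}|P^kf(z)-\pi f|\le KL\,V(z).
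\]
For the $1$-Lipschitz function $f=V$, the term $k=i$ gives
$\E V(Z_i)\le D_\pi+KD_0$. For $f=a_u$ we have $\pi a_u=G_\star(u)$ and
$P^ka_u(Z_i)=\Prob\{S_{i+k+1}\le u\mid\F_i\}$. The left side
of~\eqref{eq:sum} is therefore at most $KL_a\,\E V(Z_i)\le B$.

\emph{Step 3 (read off both totals).} At $i=0$, \eqref{eq:sum} gives
$m\beta\le B$. For $i<j$,
\[
\Cov(X_i(u),X_j(u))
=\E\bigl[(X_i(u)-\E X_i(u))\,(\Prob\{S_j\le u\mid\F_i\}-G_\star(u))\bigr].
\]
The first factor has modulus at most $1$, so \eqref{eq:sum} gives
$\Gamma\le B$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1 (one threshold).} For $u\in I$, expanding the variance gives
$\Var\hat F_m(u)\le(1+2\Gamma)/m$. By Chebyshev's inequality or by
Assumption~\ref{ass:bern}, according to the choice of $\sigma$,
\[
\Prob\{|\hat F_m(u)-G_\star(u)|>\beta+\sigma\}\le\delta/2 .
\]

\emph{Step 2 (Part I).} Write $r=r_m(\delta)$. By the density bound and
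the intermediate value theorem, there are
$u_\pm\in[s_\star-r,s_\star+r]\subseteq I$ with
$G_\star(u_\pm)=p\pm\gl r=p\pm(\beta+\sigma+1/m)$. By Step~1, outside an
event of probability at most $\delta$,
\[
m\hat F_m(u_-)\le mp-1\qquad\text{and}\qquad m\hat F_m(u_+)\ge mp+1 .
\]
By~\eqref{eq:rank}, these force $u_-<\hat s_m\le u_+$.

\emph{Step 3 (Part II).} The same bracket gives
\[
\Prob\{S_t\le u_-\}-\delta\le\Prob\{S_t\le\hat s_m\}\le\Prob\{S_t\le u_+\}+\delta ,
\]
and $\Prob\{S_t\le u_\pm\}$ is within $b_t$ of $p\pm\gl r$. The last
sentence of the theorem is Lemma~\ref{lem:sum}. \qed

\section{Proof of Proposition~\ref{prop:bdd}}
\label{app:bdd}

We follow the martingale method of McDiarmid and Rio, as presented
in~\cite[\S2.5]{dgw}. The Azuma--Hoeffding inequality~\cite{mcd} says that
if each of $m$ martingale differences lies, given the past, in an
interval of length $w$, then their sum exceeds $x\ge0$ in modulus with
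probability at most $2\exp(-2x^2/(mw^2))$.

Fix $u\in I$. Let $M_i=\E[m\hat F_m(u)\mid\F_i]$ for $i\in J$, and start
this martingale from the constant $M_{t_0-1}=m\,\E\hat F_m(u)$, with the
trivial $\sigma$-field. For $i\in J$,
\[
M_i=\sum_{j=t_0}^{i-1}X_j(u)+X_i(u)+\sum_{k=0}^{n-i-1}P^ka_u(Z_i).
\]
The first sum is known at the previous step, and $X_i(u)\in\{0,1\}$.
By~\eqref{eq:gain}, the last sum is a $KL_a$-Lipschitz function of $Z_i$,
so it ranges over an interval of length at most $KL_a\Delta$. Apply the
inequality with $w=1+KL_a\Delta$ and $x=m\varepsilon$. \qed

\end{document}
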